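\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\hking}{\textnormal{\textsf{STRONG-KING}}}
\newcommand{\eking}{\textnormal{\textsf{EXIST-KING}}}
\newcommand{\test}{\textnormal{\textsc{Test}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\title{The Query Complexity of Finding Nearly Strong Kings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\delta(u,v)$ be the number of length-$2$ paths from $u$ to $v$ in a tournament. A vertex $k$ is a king if $\delta(k,v)>0$ whenever $v\to k$, and a strong king if $\delta(k,v)>\delta(v,k)$ whenever $v\to k$. A king can be found with $\Theta(n)$ randomized queries, whereas Ismaili Alaoui and Mande showed that a strong king needs $\Theta(n^2)$. We study how much of the fairness of a strong king can be had at a lower cost. For a nondecreasing function $h$ with $0\le h(r)\le r$, call $k$ an \emph{$h$-strong king} if $\delta(k,v)>\delta(v,k)-h(\delta(v,k))$ whenever $v\to k$. We prove the following.
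\begin{itemize}
\item If $h$ is concave and $h(r)\le(1-c)r$ for a constant $c>0$, then the randomized query complexity of finding an $h$-strong king is $\Theta\big(n\sum_{r\le n}\min\{1,r/h(r)^2\}\big)$. In particular, for every fixed $\eps\in(0,1)$, finding a king that meets the strong king condition up to a factor $1-\eps$ takes $\Theta(n\log n)$ randomized queries. Deterministically, the same task takes $\Theta(n^2)$ queries.
\item For every fixed $h$, concave or not, $o(n^2)$ randomized queries suffice if and only if $h(r)/\sqrt r\to\infty$.
\item Deciding whether an oriented graph has a king takes $O(n)$ queries if at most two pairs of vertices are nonadjacent, and $\Theta(n^2)$ queries, even with randomness, if three are allowed.
\end{itemize}
The algorithm for $h$-strong kings climbs a partial order taken from Ekeland's variational principle. It is fast because a ball of radius $r$, in the Hamming distance between out-neighborhoods, contains only $O(r)$ vertices of a tournament.
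\end{abstract}

\tableofcontents

\section{Introduction}

A tournament records the results of a round-robin competition, with an edge $u\to v$ when $u$ defeats $v$. Landau~\cite{Lan53} observed that some vertex always reaches all the others in at most two steps. Such a vertex is called a \emph{king}. As a notion of a winner this is weak, since one victory over the right opponent can make a vertex a king. Ho and Chang~\cite{HC03} therefore proposed to count the two-step paths. Writing $\delta(u,v)$ for the number of length-$2$ paths from $u$ to $v$, they call $k$ a \emph{strong king} if $\delta(k,v)>\delta(v,k)$ for every $v$ that defeats $k$. Every vertex of maximum out-degree has this property.

We measure the cost of finding a winner by its \emph{query complexity}, the number of edges that an algorithm has to inspect. For kings, the randomized complexity is $\Theta(n)$~\cite{MPS23,MPSS24,AGNS24}. Shen, Sheng, and Wu~\cite{SSW03} proved deterministic bounds of $\Omega(n^{4/3})$ and $O(n^{3/2})$. Ismaili Alaoui, Lachish, and Mande~\cite{ILM26} recently matched the lower bound for the weaker task of reaching any fixed fraction, less than one, of the vertices.

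Biswas, Jayapaul, Raman, and Satti~\cite{BJRS22} asked whether strong kings can also be found in $o(n^2)$ queries. Ismaili Alaoui and Mande~\cite{IAM25} proved that they cannot, even with randomness. Arora and Kumar~\cite{AK26} then showed that the quantum complexity is $\Theta(n^{3/2})$, the same as that of finding a vertex of maximum out-degree~\cite{GMPR26}. These results suggest that Ho and Chang's kind of fairness is inherently expensive. However, their hard instances turn on a difference of one path, and they leave open the cost of being nearly as fair as a strong king.

To state this question precisely, call a nondecreasing function $h\colon[0,\infty)\to[0,\infty)$ with $h(r)\le r$ a \emph{slack function}. A vertex $k$ is an \emph{$h$-strong king} if
\[
\delta(k,v)>\delta(v,k)-h(\delta(v,k))\qquad\text{for every } v\to k .
\]
The choice $h(r)=r$ gives kings, $h=0$ gives strong kings, and every $h$-strong king is a king. The choice $h(r)=\eps r$ asks that $\delta(k,v)>(1-\eps)\delta(v,k)$. The condition concerns \emph{every} in-neighbor of $k$, and the error allowed is relative to $\delta(v,k)$, which may be tiny. Estimating out-degrees by sampling is therefore not enough: a vertex whose out-degree is one less than the maximum need not even be a king.

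Our main result gives the exact order of the randomized complexity. Let
\[
\Phi_h(n)=\sum_{r=1}^{n}\min\left\{1,\frac{r}{h(r)^2}\right\},
\]
where a term with $h(r)=0$ equals $1$.

\begin{theorem}\label{thm:main}
Fix $c\in(0,1]$, and let $h$ be a concave slack function with $h(r)\le(1-c)r$ for all $r$. The randomized query complexity of finding an $h$-strong king in an $n$-vertex tournament is $\Theta(n\,\Phi_h(n))$. The implied constants depend only on $c$, so $h$ may vary with $n$.
\end{theorem}

Evaluating the sum gives the following examples.

\begin{center}
\begin{tabular}{ll}
slack $h(r)$ & randomized query complexity\\ \hline
$\eps r$, with $\eps\in(0,1)$ fixed & $\Theta(n\log n)$\\
$\eps r$, with $0<\eps=\eps(n)\le 1/2$ & $\Theta\big(n\,\eps^{-2}\log(1+\eps^2n)\big)$\\
$\frac12\min\{r,r^a\}$, with $a\in(\frac12,1)$ fixed & $\Theta(n^{3-2a})$\\
$\frac12\min\{r,\sqrt r\}$, or $0$ & $\Theta(n^2)$
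\end{tabular}
\end{center}

Thus a king with $99\%$ of the paths required of a strong king costs only a logarithmic factor more than an arbitrary king, and this factor cannot be avoided. The case $h=0$ is the theorem of~\cite{IAM25}. The last two rows show a threshold at $\sqrt r$, and this threshold holds for every slack function.

\begin{theorem}\label{thm:threshold}
Fix a slack function $h$, not necessarily concave. An $h$-strong king can be found with $o(n^2)$ randomized queries if and only if $h(r)/\sqrt r\to\infty$ as $r\to\infty$.
\end{theorem}

Randomness is necessary for the savings in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:det}
Fix $c\in(0,1]$, and let $h$ be a slack function with $h(r)\le(1-c)r$ for all $r$. The deterministic query complexity of finding an $h$-strong king is $\Theta(n^2)$.
\end{theorem}

Ismaili Alaoui and Mande also proved that deciding whether a general digraph has a king takes $\Theta(n^2)$ queries. In their hard instances, a constant fraction of all pairs of vertices are nonadjacent. Our last result locates the boundary of this hardness as well.

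\begin{theorem}\label{thm:missing}
Consider deciding whether an $n$-vertex oriented graph has a king, under the promise that at most $m$ pairs of vertices are nonadjacent. For $m\le2$, there is a deterministic algorithm with $O(n)$ queries. For $m\ge3$, the randomized query complexity is $\Theta(n^2)$.
\end{theorem}

The upper bound in Theorem~\ref{thm:main} uses the Hamming distance $\rho$ between out-neighborhoods. Say that $v$ improves on $k$ if its out-degree is larger by at least a fixed multiple of $h(\rho(k,v))$. This is the partial order of Ekeland's variational principle~\cite{Eke74}, and its maximal elements are $h$-strong kings. Comparing two vertices at distance $r$ is expensive when $r$ is small, but only $O(r)$ vertices lie that close to $k$. We climb the order by taking the best element of a random sample, a standard device in maximum finding (see, e.g.,~\cite{DH96}). Sampling cannot decide borderline comparisons, so we raise the threshold for an improvement slightly at each stage.

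For the lower bound, we build a tournament with a unique $h$-strong king that has challengers at every distance scale. Each challenger must be examined separately. Hiding one unusually strong row is also the idea of the quantum lower bounds in~\cite{GMPR26,AK26}, which use a single scale. The change of measure that we apply is standard for bandit problems~\cite{MT04}.

\subsection{Organization of the Paper}
Section~\ref{s:prelim} sets up notation and basic facts about the distance $\rho$. Section~\ref{s:upper} gives the algorithm. Section~\ref{s:construction} describes the hard tournaments, and Section~\ref{s:lower} uses them to prove Theorems~\ref{thm:main} and~\ref{thm:threshold}; it also proves Theorem~\ref{thm:det}. Section~\ref{s:missing} proves Theorem~\ref{thm:missing}, and Section~\ref{s:conclusion} lists open questions.

\section{Preliminaries}\label{s:prelim}

\subsection{Basic Concepts and Notation}

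An \emph{oriented graph} has no loops and at most one directed edge between any two vertices. It is a \emph{tournament} if every two vertices are adjacent. We say that $u$ \emph{dominates} $v$ if $u\to v$. We write $\Gamma^+(v)$ for the set of out-neighbors of $v$, and $d^+(v)=|\Gamma^+(v)|$. Until Section~\ref{s:missing}, all graphs are tournaments on $n\ge2$ vertices.

\begin{defi}[Refutation]
Given a slack function $h$, a vertex $v$ \emph{refutes} $k$ if $v\to k$ and $\delta(k,v)\le\delta(v,k)-h(\delta(v,k))$. An $h$-strong king is a vertex that no vertex refutes.
\end{defi}

Let $\rho(u,v)=|\Gamma^+(u)\,\triangle\,\Gamma^+(v)|$. This is a metric, and $1\le\rho(u,v)\le n$ for $u\ne v$. The second identity below is well known; see~\cite{HC03} or~\cite[Lemma~2.3]{AK26}.

\begin{lemma}\label{lem:identity}
If $v\to k$, then
\[
\rho(k,v)=\delta(v,k)+\delta(k,v)+1\qquad\text{and}\qquad d^+(v)-d^+(k)=\delta(v,k)-\delta(k,v)+1 .
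\]
\end{lemma}

\begin{proof}
The set $\Gamma^+(k)\setminus\Gamma^+(v)$ consists of the vertices $x$ with $k\to x\to v$. The set $\Gamma^+(v)\setminus\Gamma^+(k)$ consists of $k$ and the vertices $x$ with $v\to x\to k$.
\end{proof}

\begin{lemma}\label{lem:growth}
For every vertex $k$ and every $r\ge1$, at most $4r$ vertices $v\ne k$ satisfy $\rho(k,v)\le r$.
\end{lemma}

\begin{proof}
Let $B$ be the set of these vertices that $k$ dominates. If $B$ is nonempty, some $v\in B$ has at least $(|B|-1)/2$ in-neighbors in $B$. Then $\delta(k,v)\ge(|B|-1)/2$, so $r\ge\rho(k,v)\ge(|B|+1)/2$ and $|B|<2r$. Reversing all directions in this argument bounds the number of those that dominate $k$.
\end{proof}

For a slack function $h$ and $r\ge1$, put $\psi_h(r)=\min\{r,(r/h(r))^2\}$, with $\psi_h(r)=r$ if $h(r)=0$. Thus $\Phi_h(n)=\sum_{r=1}^n\psi_h(r)/r$.

\begin{lemma}\label{lem:concave}
Let $h$ be a concave slack function. The following hold, with absolute implied constants.
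\begin{enumerate}
\item We have $h(\lambda r)\le\lambda h(r)$ for $\lambda\ge1$, and $h(r+r')\le h(r)+h(r')$. Either $h=0$, or $h(r)>0$ for all $r>0$.
\item The function $\psi_h$ is nondecreasing and at least $1$, and $\psi_h(\lambda r)\le\lambda^2\psi_h(r)$ for $\lambda\ge1$.
\item We have $\Phi_h(n)\ge\ln n$ and $\Phi_h(n)=\Theta(S)$, where $S=\sum_{j\ge0,\;3^j\le n}\psi_h(3^j)$.
\item For every vertex $k$, we have $\sum_{v\ne k}\psi_h(\rho(k,v))/\rho(k,v)=O(\Phi_h(n))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two inequalities in Item~1 follow from concavity and $h(0)=0$. If $h(r)=0$ for some $r>0$, then monotonicity and the first inequality give $h=0$. Item~2 is clear when $h=0$. Otherwise $r/h(r)$ is at least $1$ and nondecreasing, and it grows by a factor of at most $\lambda$ when $r$ is multiplied by $\lambda$.

Item~2 gives $\Phi_h(n)\ge\sum_{r\le n}1/r\ge\ln n$. It also gives $\psi_h(r)/r\le9\psi_h(3^j)/3^j$ for $3^j\le r<3^{j+1}$. This range contains $2\cdot3^j$ integers. By Lemma~\ref{lem:growth}, it contains $\rho(k,v)$ for at most $12\cdot3^j$ vertices $v$. Hence both $\Phi_h(n)$ and the sum in Item~4 are $O(S)$. Conversely, for $j\ge1$, each of the $2\cdot3^{j-1}$ integers $r\in(3^{j-1},3^j]$ has $\psi_h(r)/r\ge\psi_h(3^j)/(9\cdot3^j)$. The term $j=0$ of $S$ equals the term $r=1$ of $\Phi_h(n)$. So $S=O(\Phi_h(n))$.
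\end{proof}

\subsection{Computational Tasks and Query Complexity}

A query names two vertices and returns the direction of the edge between them, or reports that they are nonadjacent. In the task $\hking^h_n$, the input is an $n$-vertex tournament and the output must be an $h$-strong king. One exists, since by Lemma~\ref{lem:identity} a vertex of maximum out-degree is never refuted. In the task $\eking^m_n$, the input is an $n$-vertex oriented graph with at most $m$ nonadjacent pairs, whose locations are not given. The output must say whether some vertex reaches all the others in at most two steps.

For a task $f$, let $\sD(f)$ be the least worst-case number of queries of a deterministic algorithm for $f$. Let $\sR(f)$ be the same quantity for randomized algorithms that are correct with probability at least $2/3$ on every input. Algorithms remember their answers and never repeat a query. All our tasks can be solved with $\binom n2$ queries.

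\section{Upper Bounds}\label{s:upper}

In this section, $h$ is a concave slack function. If $h=0$ then $\Phi_h(n)=n$, and we may query every edge. We therefore assume that $h(r)>0$ for all $r>0$.

\subsection{Improvements}

\begin{defi}[Improvement]
For a vertex $k$ and $\tau\ge0$, let
\[
I_\tau(k)=\{v\ne k:\ d^+(v)-d^+(k)\ge\tau\,h(\rho(k,v))\}.
\]
\end{defi}

\begin{lemma}\label{lem:order}
Let $k$ be a vertex.
\begin{enumerate}
\item If $I_{1/2}(k)$ is empty, then $k$ is an $h$-strong king.
\item If $\tau>0$ and $k'\in I_\tau(k)$, then $I_\tau(k')\subseteq\{v\in I_\tau(k):d^+(v)>d^+(k')\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $v$ refutes $k$, and let $\beta=\delta(v,k)$. Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:refute}
d^+(v)-d^+(k)\ge h(\beta)+1\qquad\text{and}\qquad\rho(k,v)\le2\beta+1 .
\end{equation}
By subadditivity, $h(\rho(k,v))\le2h(\beta)+1$, so $v\in I_{1/2}(k)$. This proves Item~1.

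For Item~2, let $v\in I_\tau(k')$. Then $d^+(v)>d^+(k')>d^+(k)$. By the triangle inequality and the monotonicity and subadditivity of $h$,
\[
d^+(v)-d^+(k)\ge\tau h(\rho(k,k'))+\tau h(\rho(k',v))\ge\tau h(\rho(k,v)).\qedhere
\]
\end{proof}

We need a test for improvement whose cost adapts to the unknown distance between the two vertices.

\begin{lemma}\label{lem:test}
Let $\tau\ge0$ and $\gamma>0$ satisfy $\tau+\gamma\le1$. There is a randomized procedure $\test(k,v,\tau,\gamma)$, for distinct vertices $k$ and $v$, that makes at most $2n$ queries and has the following properties.
\begin{enumerate}
\item It accepts only if $v\in I_{\tau+\gamma}(k)$, and when it accepts it has computed $d^+(v)$.
\item If $v\in I_{\tau+\gamma}(k)$, it accepts with probability at least $9/10$.
\item If $v\notin I_\tau(k)$, it makes $O\big(n\gamma^{-2}\psi_h(\rho)/\rho\big)$ queries in expectation, where $\rho=\rho(k,v)$.
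\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma=(d^+(v)-d^+(k))/\rho$ and $\varphi=h(\rho)/\rho\in(0,1]$. Then $v\in I_\tau(k)$ if and only if $\sigma\ge\tau\varphi$.

In a \emph{draw}, we pick independent uniformly random vertices until we find one in $\Gamma^+(k)\triangle\Gamma^+(v)$. Each pick costs at most two queries. The number of picks is geometric, with mean $n/\rho$ and variance at most $(n/\rho)^2$. The \emph{sign} of the draw is $+1$ if the vertex found lies in $\Gamma^+(v)$, and $-1$ otherwise. The sign has mean $\sigma$.

A \emph{round} with parameter $\eta\in(0,1)$ has two steps.
\begin{itemize}
\item Make $t=\lceil80/(\eta\gamma^2)\rceil$ draws, and let $T$ be their total number of picks. Set $\hat\rho=tn/T$ and $\hat\varphi=h(\hat\rho)/\hat\rho$.
\item Make $t'=\lceil80/(\eta\gamma^2\hat\varphi^2)\rceil$ fresh draws, and let $\hat\sigma$ be their average sign. The round \emph{passes} if $\hat\sigma\ge(\tau+\gamma/2)\hat\varphi$.
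\end{itemize}

\emph{Accuracy of a round.} Since $h(r)$ is nondecreasing and $h(r)/r$ is nonincreasing,
\begin{equation}\label{eq:between}
\hat\varphi/\varphi\ \text{ lies between }\ 1\ \text{ and }\ \rho/\hat\rho .
\end{equation}
The variable $\rho/\hat\rho=\rho T/(tn)$ has mean $1$ and variance at most $1/t$. By Chebyshev's inequality and~\eqref{eq:between}, we have $|\hat\varphi-\varphi|\le\gamma\varphi/8$ except with probability $64\eta/80$. Conditioned on the first step, Chebyshev's inequality also gives $|\hat\sigma-\sigma|\le\gamma\hat\varphi/4$ except with probability $16\eta/80$. When both bounds hold,
\[
|\hat\sigma-\sigma|+(\tau+\gamma/2)|\hat\varphi-\varphi|\le\left(\tfrac9{32}+\tfrac18\right)\gamma\varphi<\tfrac12\gamma\varphi .
\]
So the round passes with probability at least $1-\eta$ if $v\in I_{\tau+\gamma}(k)$, and with probability at most $\eta$ if $v\notin I_\tau(k)$.

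\emph{Cost of a round.} Let $p=\rho/n$, so that $\Pr[T=s]=\binom{s-1}{t-1}p^t(1-p)^{s-t}$ for $s\ge t$. From the identity $\binom{s-1}{t-1}=\binom{s-3}{t-3}\frac{(s-1)(s-2)}{(t-1)(t-2)}$ we get
\[
\E\left[\frac1{(T-1)(T-2)}\right]=\frac{p^2}{(t-1)(t-2)},
\qquad\text{and hence}\qquad
\E\left[(\hat\rho/\rho)^2\right]\le\frac{t^2}{(t-1)(t-2)}\le5 .
\]
By~\eqref{eq:between}, $\E[\hat\varphi^{-2}]\le6\varphi^{-2}$. The expected number of picks in the round is therefore
\[
(t+\E[t'])\,\frac n\rho=O(X/\eta),\qquad\text{where } X=\frac{n\rho}{\gamma^2h(\rho)^2}\ge1 .
\]

\emph{The procedure.} Run independent rounds with parameters $\eta_i=2^{-i}/10$ for $i=1,\dots,\lceil\log_2n\rceil$, and reject as soon as one of them fails. If all pass, query every edge at $k$ and at $v$, and accept exactly when $v\in I_{\tau+\gamma}(k)$. Only edges at $k$ or $v$ are ever queried, so there are at most $2n$ queries. Item~1 is immediate, and Item~2 holds because $\sum_i\eta_i\le1/10$.

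Suppose that $v\notin I_\tau(k)$. Round $i$ is reached with probability at most $2^{-i(i-1)/2}$, and it then costs $O(2^iX)$ in expectation. The final step is reached with probability at most $1/n$. The expected cost is thus $O(X)$. It is also at most $2n$, and Item~3 follows because $\min\{n,X\}\le n\gamma^{-2}\psi_h(\rho)/\rho$.
\end{proof}

\subsection{The Algorithm}

Let $L=\lceil\log_2n\rceil$. For $0\le i\le L$, put $\gamma_i=2^{-i/4}/16$. Put $\tau_{L+1}=0$ and $\tau_i=\tau_{i+1}+\gamma_i$. Since $\sum_{i\ge0}2^{-i/4}<8$, we have $\tau_0<1/2$. The algorithm starts from an arbitrary vertex $k_{L+1}$, and performs the following \emph{stage} for $i=L,L-1,\dots,0$.
\begin{enumerate}
\item Sample each vertex $v\ne k_{i+1}$ independently with probability $2^{-i}$.
\item Run $\test(k_{i+1},v,\tau_{i+1},\gamma_i)$ on each sampled vertex $v$, with independent randomness.
\item Let $k_i$ be an accepted vertex of largest out-degree. If none is accepted, let $k_i=k_{i+1}$.
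\end{enumerate}
The output is $k_0$. Early stages test few vertices, so they can afford a small gap $\gamma_i$. This is what keeps the sum of the gaps bounded at no extra cost.

\begin{lemma}\label{lem:stage}
For $0\le i\le L$, we have $\E\,|I_{\tau_i}(k_i)|\le\frac{10}9\,2^i-1$.
\end{lemma}

\begin{proof}
Condition on $k_{i+1}$, and list $I_{\tau_i}(k_{i+1})$ as $v_1,v_2,\dots$ in order of nonincreasing out-degree. By Lemma~\ref{lem:test}, only listed vertices can be accepted. They are sampled and accepted independently, each with probability at least $p=\frac9{10}2^{-i}$.

If $v_a$ is the first accepted vertex in the list, then $d^+(k_i)=d^+(v_a)$, and Lemma~\ref{lem:order} gives $I_{\tau_i}(k_i)\subseteq\{v_1,\dots,v_{a-1}\}$. If no vertex is accepted, then $I_{\tau_i}(k_i)$ is the whole list. In either case, $|I_{\tau_i}(k_i)|\ge s$ implies that $v_1,\dots,v_s$ exist and that none of them is accepted. Hence the expectation is at most $\sum_{s\ge1}(1-p)^s=1/p-1$.
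\end{proof}

\begin{theorem}\label{thm:upper}
For every concave slack function $h\ne0$, there is a randomized algorithm that makes $O(n\Phi_h(n))$ queries and, with probability at least $2/3$, outputs a vertex $k$ with $I_{1/2}(k)=\emptyset$. The implied constant is absolute. Such a vertex is an $h$-strong king, and its out-degree is within $h(n)/2$ of the maximum.
\end{theorem}

\begin{proof}
Since $I_{1/2}(k_0)\subseteq I_{\tau_0}(k_0)$, Lemma~\ref{lem:stage} with $i=0$ shows that $I_{1/2}(k_0)$ is nonempty with probability at most $1/9$.

Consider the cost of stage $i$. We have $\E\,|I_{\tau_{i+1}}(k_{i+1})|=O(2^i)$, by Lemma~\ref{lem:stage} if $i<L$ and because $n\le2^L$ if $i=L$. A test on a vertex of this set costs at most $2n$, so these tests cost $O(n)$ in expectation. By Lemma~\ref{lem:test} and Item~4 of Lemma~\ref{lem:concave}, the tests on all other vertices have expected cost
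\[
2^{-i}\cdot O\big(n\gamma_i^{-2}\Phi_h(n)\big)=O\big(2^{-i/2}\,n\Phi_h(n)\big).
\]
The total expected cost is $O(n\log n+n\Phi_h(n))$, which is $O(n\Phi_h(n))$ because $\Phi_h(n)\ge\ln n$.

Stop the algorithm if it exceeds five times this bound. By Markov's inequality, the failure probability is then at most $1/9+1/5<1/3$. The last sentence of the theorem follows from Lemma~\ref{lem:order} and the bound $\rho\le n$.
\end{proof}

\section{Guarded Tournaments}\label{s:construction}

We now build tournaments in which one vertex $z$ is the only $h$-strong king. About $r$ \emph{challengers} at each scale $r$ dominate $z$, and any of them would refute $z$ if it lost somewhat fewer games. A \emph{guard} at each scale refutes the challengers and is in turn refuted by $z$.

Fix $c\in(0,1]$ and a concave slack function $h$ with $h(r)\le(1-c)r$. Let $n$ be sufficiently large in terms of $c$. Put $r_j=3^j$. Let $j_0$ be the least integer with $r_{j_0}\ge9/c$, and let $J$ be the greatest integer with $r_J\le c^2n/100$. Choose any $j_1$ with $j_0\le j_1\le J$, and call $j_1,\dots,J$ the \emph{levels}. For a level $j$, define
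\begin{gather*}
m_j=\sum_{j_1\le i<j}r_i,\qquad t_j=m_j+\frac{r_j-1}2,\qquad H_j=\lceil h(r_j)/c\rceil,\\
\ell_j=t_j+H_j+2+\lceil3H_j/c\rceil,\qquad\ell_j'=\lfloor t_j-h(t_j)\rfloor-1 .
\end{gather*}
We have $m_j\le r_j/2$ and $r_j/3\le t_j\le r_j$. Also $H_j\le(1-c)r_j/c+1\le r_j/c$, and $t_j-h(t_j)\ge ct_j\ge3$. These bounds, together with $\ell_j-\ell_j'\le4H_j/c+h(r_j)+5$, give
\begin{equation}\label{eq:params}
0\le\ell_j'<\ell_j,\qquad\frac{r_j}3\le\ell_j\le\frac{6r_j}{c^2},\qquad\ell_j-\ell_j'\le\frac{9(h(r_j)+1)}{c^2}.
\end{equation}

\begin{construction}\label{con:guarded}
The vertex set consists of a vertex $z$, a guard $u_j$ and a set $C_j$ of $r_j$ challengers for each level $j$, and a set $W$ of the remaining $N$ vertices. At most $3r_J$ vertices lie outside $W$. Hence $N\ge0.9n$, and $\ell_j\le N/4$ for every level $j$. Direct the edges as follows.
\begin{enumerate}
\item Each $C_j$ induces a regular tournament. The set $W$ induces a fixed tournament with all in-degrees at least $N/2-1$: a regular one, or a regular one with a vertex deleted.
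\item Every challenger dominates $z$, and $z$ dominates the guards and $W$.
\item For levels $i<j$, every vertex of $C_j$ dominates every vertex of $C_i$, and $u_i\to u_j$.
\item The guard $u_j$ dominates $C_j$, and all other challengers dominate $u_j$.
\item Each guard or challenger $x$ has a set $L(x)\subseteq W$. The vertices of $L(x)$ dominate $x$, and $x$ dominates the rest of $W$.
\end{enumerate}
The set $L(u_j)$ is a fixed set of size $r_j+H_j-(j-j_1)$. The sets $L(v)$ of the challengers are parameters of the construction.
\end{construction}

\begin{lemma}\label{lem:guarded}
Construction~\ref{con:guarded} has the following properties.
\begin{enumerate}
\item If $|L(v)|=\ell_j$ for every level $j$ and every $v\in C_j$, then every vertex other than $z$ is refuted.
\item If $|L(v)|=\ell_j'$ for some $v\in C_j$, then $v$ refutes $z$.
\end{enumerate}
In both items, each refuted vertex $x$ has a refuting vertex $y$ with $\delta(y,x)\ge r_{j_1}/3$.
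\end{lemma}

\begin{proof}
We use the following criterion. Suppose that $y\to x$, and let $\alpha=\delta(x,y)$ and $\beta=\delta(y,x)$. If $c(\beta-\alpha)\ge h(\alpha)$, then $y$ refutes $x$. Indeed, in this case $\beta\ge\alpha$ and
\[
h(\beta)\le h(\alpha)+h(\beta-\alpha)\le c(\beta-\alpha)+(1-c)(\beta-\alpha)=\beta-\alpha .
\]
For Item~1, we consider the three kinds of vertices.
\begin{itemize}
\item Let $w\in W$. Only challengers dominate $z$, so $\delta(w,z)\le\frac32r_J\le cn/3$. On the other hand, $\delta(z,w)\ge N/2-1\ge n/3$. Thus $\delta(w,z)\le c\,\delta(z,w)\le\delta(z,w)-h(\delta(z,w))$, and $z$ refutes $w$.

\item Consider a guard $u_j$. The length-$2$ paths from $u_j$ to $z$ pass through $C_j$, so $\delta(u_j,z)=r_j$. Those from $z$ to $u_j$ pass through $L(u_j)$ and the $j-j_1$ guards of lower levels, so $\delta(z,u_j)=r_j+H_j$. Since $cH_j\ge h(r_j)$, the criterion shows that $z$ refutes $u_j$.

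\item Let $v\in C_j$, and put $b=|L(v)\cap L(u_j)|$. The length-$2$ paths from $v$ to $u_j$ pass through $z$, the challengers of lower levels, the guards of lower levels, and $L(u_j)\setminus L(v)$. Those from $u_j$ to $v$ pass through the in-neighbors of $v$ in $C_j$, and $L(v)\setminus L(u_j)$. Hence
\[
\alpha=\delta(v,u_j)=1+m_j+r_j+H_j-b,\qquad\beta=\delta(u_j,v)=\frac{r_j-1}2+\ell_j-b .
\]
It follows that $\beta-\alpha=\ell_j-t_j-H_j-2=\lceil3H_j/c\rceil$, and that $\alpha\le3r_j/c$. Therefore $h(\alpha)\le(3/c)h(r_j)\le3H_j\le c(\beta-\alpha)$, and $u_j$ refutes $v$.
\end{itemize}
For Item~2, the length-$2$ paths from $v$ to $z$ pass through the challengers that $v$ dominates, so $\delta(v,z)=t_j$. Those from $z$ to $v$ pass through $u_j$ and $L(v)$, so $\delta(z,v)=\ell_j'+1\le t_j-h(t_j)$.

In these four cases, $\delta(y,x)$ is at least $n/3$, $r_j$, $(r_j-1)/2$, and $t_j$, respectively. This proves the last assertion.
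\end{proof}

\section{Lower Bounds}\label{s:lower}

\subsection{Randomized Algorithms}

We start with a bound on estimating the contents of an urn.

\begin{lemma}\label{lem:urn}
Let $0\le\ell'<\ell\le N/4$ be integers, and let $D=\ell-\ell'$. Draw $q\le\frac N{216}\min\{1,\ell/D^2\}$ balls without replacement from an urn of $N$ balls. Let $P$ and $P'$ be the distributions of the sequence of colors when exactly $\ell$ and exactly $\ell'$ balls are red, the rest being white. Then the total variation distance between $P$ and $P'$ is at most $1/6$.
\end{lemma}

\begin{proof}
We bound the Kullback--Leibler divergence $\mathrm{KL}(P'\|P)$ by the chain rule. Fix $s<q$, and let $Y$ be the number of red balls among the first $s$ draws under $P'$. Note that $Y\le\ell'<\ell$ and $s\le N/4$. Given these draws, the next ball is red with probability $p'=(\ell'-Y)/(N-s)$ under $P'$, and $p=(\ell-Y)/(N-s)\in(0,1/3]$ under $P$. The divergence between these two Bernoulli distributions is at most
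\[
\frac{(p-p')^2}{p(1-p)}\le\frac{2D^2}{N(\ell-Y)} .
\]
The hypergeometric variable $Y$ has mean and variance at most $\ell/4$, so $\Pr[Y>\ell/2]\le4/\ell$ by Chebyshev's inequality. As $\ell-Y\ge1$, we get $\E[1/(\ell-Y)]\le2/\ell+4/\ell=6/\ell$. Thus $\mathrm{KL}(P'\|P)\le12qD^2/(N\ell)\le1/18$. Pinsker's inequality completes the proof.
\end{proof}

Let $\mu$ be the distribution on the tournaments of Construction~\ref{con:guarded} in which the sets $L(v)$ of the challengers are independent, and $L(v)$ is a uniformly random $\ell_j$-element subset of $W$ for $v\in C_j$. For $v\in C_j$, define $\mu_v$ in the same way, except that the one set $L(v)$ has size $\ell_j'$.

\begin{lemma}\label{lem:directsum}
Suppose that a randomized algorithm outputs $z$ with probability at least $2/3$ under $\mu$, and with probability at most $1/3$ under $\mu_v$ for every challenger $v$. Then its expected number of queries under $\mu$ is $\Omega\big(c^4n\sum_{j=j_1}^J\psi_h(r_j)\big)$.
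\end{lemma}

\begin{proof}
Fix $v\in C_j$, and let $Q_v$ be the number of queries between $v$ and $W$. Put
\[
a_j=\frac N{216}\min\left\{1,\frac{\ell_j}{(\ell_j-\ell_j')^2}\right\},
\]
and let $F$ be the event that the output is $z$ and $Q_v\le a_j$.

Condition on the algorithm's random bits and on the sets of all other challengers. These have the same distribution under $\mu$ and $\mu_v$. By symmetry, the answers to the successive queries between $v$ and $W$ are then distributed as draws without replacement from an urn with $\ell_j$ or $\ell_j'$ red balls. The first $\lfloor a_j\rfloor$ draws determine whether $F$ occurs. By Lemma~\ref{lem:urn},
\[
\Pr_\mu[F]\le\Pr_{\mu_v}[F]+\tfrac16\le\tfrac12 .
\]
Since the output is $z$ with probability at least $2/3$ under $\mu$, we get $\Pr_\mu[Q_v>a_j]\ge1/6$. Hence $\E_\mu[Q_v]\ge a_j/6$.

By~\eqref{eq:params}, $a_j=\Omega\big(c^4n\min\{1,r_j/(h(r_j)+1)^2\}\big)$. If $h(r_j)\ge1$ then $(h(r_j)+1)^2\le4h(r_j)^2$, and otherwise the minimum equals $1$. So $a_j=\Omega(c^4n\psi_h(r_j)/r_j)$. The variables $Q_v$ count disjoint sets of edges, and level $j$ has $r_j$ challengers. Summing over all challengers proves the lemma.
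\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}, or is trivial if $h=0$. For the lower bound, take $j_1=j_0$. By Lemma~\ref{lem:guarded}, every algorithm for $\hking^h_n$ satisfies the hypothesis of Lemma~\ref{lem:directsum}.

It remains to compare $\sum_{j=j_0}^J\psi_h(r_j)$ with the sum $S$ of Lemma~\ref{lem:concave}. The number of terms of $S$ with $j<j_0$ or $j>J$ is bounded in terms of $c$. Since $n\le300r_J/c^2$, Item~2 of that lemma bounds each of them by $(300/c^2)^2\psi_h(r_J)$. The two sums thus agree up to a factor depending only on $c$, and $S=\Theta(\Phi_h(n))$.
\end{proof}

\begin{corollary}
If $0<\eps\le1/2$, then finding a vertex $k$ with $\delta(k,v)>(1-\eps)\delta(v,k)$ for all $v\to k$ has randomized query complexity $\Theta(n\eps^{-2}\log(1+\eps^2n))$. In particular, it is $\Theta(n^2)$ already for $\eps=n^{-1/2}$.
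\end{corollary}

\begin{proof}
For $h(r)=\eps r$, we have $\Phi_h(n)=\sum_{r\le n}\min\{1,1/(\eps^2r)\}=\Theta(\eps^{-2}\log(1+\eps^2n))$.
\end{proof}

\subsection{The Square-Root Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose first that $h(r)/\sqrt r\to\infty$. Fix $M\ge1$, and choose $R\ge1$ such that $h(r)\ge M\sqrt r$ for all $r\ge R$. Run the algorithm of Theorem~\ref{thm:upper} with the concave slack function
\[
\tilde h(r)=\min\{M\sqrt r,\ r/(3R)\}.
\]
With probability at least $2/3$, its output $k$ satisfies $d^+(v)-d^+(k)<\frac12\tilde h(\rho(k,v))$ for all $v\ne k$.

Suppose that some $v$ refutes such a $k$ with respect to $h$, and let $\beta=\delta(v,k)$. The inequalities~\eqref{eq:refute} hold for every slack function. If $\beta<R$, they give $\tilde h(\rho(k,v))\le1\le d^+(v)-d^+(k)$. If $\beta\ge R$, they give
\[
\tilde h(\rho(k,v))\le M\sqrt{3\beta}\le2h(\beta)\le2\big(d^+(v)-d^+(k)\big).
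\]
Both cases contradict the property of $k$, so $k$ is an $h$-strong king. Since $\Phi_{\tilde h}(n)\le9M^2R^2+n/M^2$, we obtain $\limsup_n\sR(\hking^h_n)/n^2=O(1/M^2)$. As $M$ was arbitrary, the complexity is $o(n^2)$.

Now suppose that $h(r)/\sqrt r$ does not tend to infinity. As $h$ is nondecreasing, there is an $M\ge1$ such that $h(n)\le M\sqrt n$ for infinitely many integers $n$. For a large such $n$, apply Construction~\ref{con:guarded} with $c=1/2$, with the slack function $\tilde h(r)=\min\{r/2,M\sqrt n\}$, and with the single level $j_1=J$. Here $r_J\ge n/1200$.

Every refutation provided by Lemma~\ref{lem:guarded} has $r_J/3\le\delta(y,x)\le n$. On this range $\tilde h=M\sqrt n\ge h$, so these are also refutations with respect to $h$. Hence every algorithm for $\hking^h_n$ satisfies the hypothesis of Lemma~\ref{lem:directsum}. It therefore makes $\Omega(n\psi_{\tilde h}(r_J))=\Omega(n^2/M^2)$ queries, for infinitely many $n$.
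\end{proof}

\subsection{Deterministic Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We first show that an $h$-strong king $k$ has out-degree $s\ge c(n-2)/3$. This is clear if $s=n-1$. Otherwise, some in-neighbor $v$ of $k$ dominates at least half of the other in-neighbors of $k$. Then $s\ge\delta(k,v)>c\,\delta(v,k)\ge c(n-2-s)/2$, which gives the claim.

We now use the adversary of~\cite{SSW03,AFHN15}. It answers each query in favor of an endpoint with the smaller number of wins so far, breaking ties arbitrarily. When the algorithm outputs $k$, direct all unqueried edges at $k$ towards $k$, and complete the tournament arbitrarily. If the algorithm is correct, then $k$ has won $s\ge c(n-2)/3$ queries. Its $i$th win was against a vertex that already had at least $i-1$ wins. These $s$ opponents are distinct, so at least $\binom s2=\Omega(c^2n^2)$ queries were made.
\end{proof}

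\section{Kings in Graphs with Few Missing Edges}\label{s:missing}

A \emph{quasi-kernel} of a digraph is an independent set from which every vertex can be reached in at most two steps. A one-element quasi-kernel is a king. We use the following result. Its authors direct the paths towards the set, and reversing all edges gives the form below.

\begin{theorem}[Gutin, Koh, Tay, and Yeo~\cite{GKTY04}]\label{thm:gkty}
Every strongly connected digraph with at least three vertices, other than the directed $4$-cycle, has at least three quasi-kernels.
\end{theorem}

Call a nonempty set of vertices \emph{closed} if no edge enters it from outside. A closed set contains every king.

\begin{lemma}\label{lem:closed}
If an oriented graph $G$ has at most two nonadjacent pairs and no king, then it has a closed set of at most four vertices.
\end{lemma}

\begin{proof}
Let $S$ be a strongly connected component that is closed, and suppose that $|S|\ge5$. Let $a\le2$ be the number of nonadjacent pairs inside $S$. These pairs are the only independent sets of $G[S]$ with more than one vertex. By Theorem~\ref{thm:gkty}, $G[S]$ has at least $3-a$ kings. At most $2-a$ vertices of $S$ have a non-neighbor outside $S$. So some king of $G[S]$ is adjacent to every vertex outside $S$. Since $S$ is closed, this vertex dominates all of them, and it is a king of $G$. This is a contradiction.
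\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:missing}]
Let $m\le2$. We first locate the vertices of small in-degree by elimination, as in~\cite{BNTV23}. Call a vertex \emph{active} while it has at most three known in-neighbors. As long as some pair of active vertices is unqueried, query it. All but at most two of these queries give an active vertex a new in-neighbor, so there are at most $4n+2$ of them. If $a$ vertices remain active, then $\binom a2-2\le3a$, and so $a\le7$. Query every pair that contains an active vertex.

A closed set of at most four vertices consists of vertices of in-degree at most three, which are still active. We therefore know whether there is such a set. If there is none, a king exists by Lemma~\ref{lem:closed}. Otherwise let $S$ be such a set, so that every king lies in $S$. At most two vertices outside $S$ have a non-neighbor in $S$, and we query every pair that contains one of them. Now, for every $k\in S$ and every $y$ that $k$ does not dominate, we know all edges at $k$ and at $y$. This determines whether $k$ is a king. Hence $\sD(\eking^m_n)=O(n)$.

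Let $m\ge3$ and $n\ge6$. As in~\cite{IAM25}, we give a graph with no king in which any one of many single-edge changes creates a king. The argument is close in spirit to the lower bound for finding four kings in~\cite{AGNS24}. Split the vertices into sets $A_0,A_1,A_2$ of size at least $\lfloor n/3\rfloor$, with indices taken modulo $3$. Let every vertex of $A_i$ dominate every vertex of $A_{i+1}$. In each $A_i$, choose two nonadjacent \emph{top} vertices that both dominate the rest of $A_i$, and direct the remaining edges arbitrarily. The resulting graph $G$ has exactly three nonadjacent pairs.

Let $x\in A_i$, and let $y\ne x$ be a top vertex of $A_i$. The in-neighbors of $y$ are exactly the vertices of $A_{i-1}$, and $x$ dominates none of them. So $x$ does not reach $y$ in at most two steps, and $G$ has no king.

Now reverse a single edge $w\to x$ with $w\in A_2$ and $x\in A_0$. Then $x$ dominates $A_1$, reaches $A_2$ through $A_1$, and reaches the rest of $A_0$ through $w$. Thus $x$ is a king. On input $G$, a correct algorithm must therefore query each of these edges with probability at least $1/3$. Hence $\sR(\eking^m_n)\ge\lfloor n/3\rfloor^2/3$.
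\end{proof}

\section{Conclusion}\label{s:conclusion}

We have determined the randomized query complexity of finding an $h$-strong king for every concave slack function with $h(r)\le(1-c)r$, where $c>0$ is fixed. For arbitrary slack functions, we have shown that $\sqrt r$ is the threshold for subquadratic algorithms. The hardness of strong kings thus disappears under any fixed relative slack, whereas the hardness of deciding whether a king exists appears with only three missing edges.

Three questions remain. First, Theorem~\ref{thm:main} does not describe how the complexity falls from $\Theta(n\log n)$ to $\Theta(n)$ when $c$ tends to zero with $n$. Second, we do not know whether the formula $\Theta(n\Phi_h(n))$ holds without concavity. Third, it would be interesting to find the quantum analogue of Theorem~\ref{thm:main}, of which the bound in~\cite{AK26} would be the case $h=0$. Our results do not address the deterministic complexity of finding an ordinary king.

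\end{document}
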